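# A Short Proof of the Minimax Bound for Wavelet Estimation of Expected Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected persistence diagram describes the average topology of random data. Häberle, Bravi and Monod estimated its density with Haar wavelets and proved a risk bound of minimax order in the optimal partial transport metric. In this paper, we give a short, self-contained proof of their bound. The estimator is a histogram, so its error on a dyadic square is the error of a sample mean, and one induction on a single dyadic grid turns these errors into a transport plan. We bound no wavelet coefficient and quote no transport inequality. The argument covers the full range of parameters, gives an explicit constant, and removes one of the three terms of the original bound.

**Keywords:** Expected persistence diagrams; Haar wavelets; histograms; optimal partial transport.

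## 1 Introduction

Persistent homology records the scales at which the topological features of a dataset appear and disappear. The record is a *persistence diagram*, which can be viewed as a measure on a half plane. For random data this measure is random, and its mean is the *expected persistence diagram*. Chazal & Divol (2019) showed that this mean has a Lebesgue density in many models. Divol & Lacombe (2021) studied its estimation from $N$ independent diagrams under the optimal partial transport loss $\mathrm{OT}_p^p$, proving an upper bound for the empirical mean and a minimax lower bound of order $1/\sqrt N$. Häberle, Bravi & Monod (2024, Theorem 9) then obtained a corresponding upper bound for a Haar wavelet density estimator. In this paper, we give a simpler proof of that theorem.

The original proof starts from a transport inequality of Divol & Lacombe (2021, Lemma 4), which uses infinitely many strips parallel to the diagonal, each with its own hierarchy of partitions. It then expands the true density in wavelets, bounds the errors of the coefficients, reassembles these errors on each square, and treats the retained and discarded strips separately. We replace all of this with two short lemmas and the variance of a sample mean. One could also compare the estimator with the empirical mean and invoke Theorem 1 of Divol & Lacombe (2021). That route rests on the same transport inequality, however, and it misses the factor $CR$ in (7) below, which may be small.

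Our ingredients have clear precedents. Dyadic bounds for Wasserstein distances are standard (Fournier & Guillin, 2015; Weed & Bach, 2019), as is the link between Haar estimators and histograms (see, e.g., Engel, 1993). The closest predecessor of our transport lemma is Lemma 8 of Chen & Wang (2021), which builds on Indyk & Thaper (2003). For finite diagrams and $p=1$, they match points greedily from fine cells to coarse cells, and empty every cell that meets the diagonal. We adapt their matching to measures of possibly infinite mass and to all $p$. A related plan for persistence measures appears in Bagchi et al. (2026). Bounding a second moment by a maximum times a mean is taken from the original proof. Our contribution is the combination: on one grid, stopped where the estimator is truncated, the whole stochastic error reduces to a partial sum of $\sum_r r^{-p}$. For transport bounds on kernel estimators under different hypotheses, see Wu, Kim & Rinaldo (2024) and Pegoraro & Beraha (2026).

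Section 2 fixes notation for persistence measures and Haar functions. Section 3 describes the model and contains the complete proof. Section 4 discusses the source of the simplification and its scope.

## 2 Preliminaries

This section collects the definitions needed to state the theorem.

### 2.1 Persistent Homology

Let $\Omega=\{(t_1,t_2)\in\mathbb R^2:t_1<t_2\}$, let $\partial\Omega$ be the diagonal, and put $\bar\Omega=\Omega\cup\partial\Omega$. For $x\in\Omega$, write $x^\perp$ for its orthogonal projection onto $\partial\Omega$, and $\rho(x)=\|x-x^\perp\|_2$. We allow any ground norm $\|\cdot\|_q$, $1\le q\le\infty$. Since $\|x-x^\perp\|_q=2^{1/q-1/2}\rho(x)$,

$$
\rho(x)/\sqrt2\le\|x-x^\perp\|_q\le\sqrt2\,\rho(x).\tag{1}
$$

**Persistence Measures.** For $s\ge0$, let $\mathcal M^s$ consist of the nonnegative Radon measures $\mu$ on $\Omega$ for which
$$
\mathrm{Pers}_s(\mu)=\int\|x-x^\perp\|_q^s\,\mathrm d\mu(x)
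$$
is finite. A *plan* between $\mu$ and $\nu$ is a nonnegative Borel measure $\gamma$ on $\bar\Omega\times\bar\Omega$ whose marginals, restricted to $\Omega$, are $\mu$ and $\nu$. The diagonal may thus supply or absorb any amount of mass. For $1\le p<\infty$, the *cost* of $\gamma$ is $\int\|x-y\|_q^p\,\mathrm d\gamma$, and $\mathrm{OT}_p^p(\mu,\nu)$ is the infimum of the costs of all plans.

**Definition 1** (Expected persistence diagram). For a random persistence measure $\mu$ with law $P$, the measure $\mathbf E(P)$ assigns mass $\mathbb E[\mu(A)]$ to each Borel set $A\subset\Omega$.

By linearity and monotone convergence, $\int g\,\mathrm d\mathbf E(P)=\mathbb E\int g\,\mathrm d\mu$ for all Borel $g\ge0$.

### 2.2 Wavelets

Fix a square of side $R$. Repeated subdivision into four equal children gives nested partitions. The partition of *level* $j\in\mathbb N_0$ has $4^j$ squares of side
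$$h_j=2^{-j}R.$$
A square $Q$ of level $j$ carries the Haar scaling function $\chi_Q/h_j$ and three Haar wavelets. The wavelets vanish off $Q$ and equal $\pm1/h_j$ on its children, with sign patterns $(+,+,-,-)$, $(+,-,+,-)$ and $(+,-,-,+)$. Write $\mathcal V_j$ for the scaling functions and $\mathcal W_j$ for the wavelets of level $j$.

The four functions carried by $Q$ form an $L^2$-orthonormal basis for the span of the indicators of its children. Iterating gives the only property of wavelets that we use.

**(H)** Let $A$ be a union of squares of level $i$, and let $L\ge i$. The members of $\mathcal V_i\cup\bigcup_{i\le j<L}\mathcal W_j$ carried by squares in $A$ form an orthonormal basis of $\operatorname{span}\{\chi_Q:Q\subset A\text{ of level }L\}$. The other members vanish on $A$.

## 3 Minimax Estimation of the Expected Persistence Diagram

We first specify the statistical model. We then prove the transport lemma, define the estimator, and bound its risk.

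### 3.1 Framework

The model is that of Divol & Lacombe (2021) and Häberle et al. (2024).

**Definition 2.** For $R,M>0$ and $s\ge0$, put
$$
\Omega_R=\left\{(t_1,t_2)\in\Omega:\ |t_1+R/\sqrt8|+|t_2-R/\sqrt8|\le R/\sqrt2\right\}.
$$
The class $\mathcal P^s_{R,M}$ consists of the laws of random measures $\mu$ that, almost surely, are concentrated on $\Omega_R$ and satisfy $\mathrm{Pers}_s(\mu)\le M$.

We observe independent $\mu_1,\dots,\mu_N$ with law $P\in\mathcal P^s_{R,M}$, and write $\bar\mu_N=\frac1N\sum_i\mu_i$. By (1),

$$
\int\rho^s\,\mathrm d\mu_i\le2^{s/2}M\quad\text{almost surely}.\tag{2}
$$

Divol & Lacombe (2021, Theorem 2) show that the worst-case expected $\mathrm{OT}_p^p$ loss over $\mathcal P^s_{R,M}$ of any estimator of $\mathbf E(P)$ is at least $cMR^{p-s}/\sqrt N$, with $c=c(p,s)>0$. This is the benchmark to which "minimax" refers. It plays no part in the proof.

### 3.2 Transport and the Haar Estimator

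The set $\Omega_R$ is a square of side $R$ with one edge on the diagonal. We subdivide it as in Section 2.2. The squares of level $j$ form $2^j$ *rows*
$$
\{x\in\Omega_R:\ rh_j<\rho(x)\le(r+1)h_j\},\qquad r=0,\dots,2^j-1,
$$
each containing $R/h_j$ squares. Up to its boundary, each square is an $\ell^1$-ball of radius $h_j/\sqrt2$, so its $\|\cdot\|_q$-diameter is at most $\sqrt2\,h_j$.

Let $\mathcal G_j$ be the set of squares of level $j$ **outside row $0$**, and define
$$
\Delta_j(\mu,\nu)=\sum_{Q\in\mathcal G_j}|\mu(Q)-\nu(Q)|.
$$
These squares stay away from the diagonal, so they have finite mass under any measure in $\mathcal M^p$.

**Lemma 3** (Transport bound). *Let $\mu,\nu\in\mathcal M^p$ be concentrated on $\Omega_R$. For every $m\in\mathbb N_0$,*

$$
2^{-p/2}\,\mathrm{OT}_p^p(\mu,\nu)\le\int(\rho\wedge h_m)^p\,\mathrm d(\mu+\nu)+\sum_{j=1}^m h_{j-1}^p\,\Delta_j(\mu,\nu).\tag{3}
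$$

*Proof.* We use induction on $m$. First move as much mass as possible within the squares of level $m$.

- In row $0$, send all of $\mu$ to the diagonal and draw all of $\nu$ from it, by orthogonal projection. By (1), a unit of mass at $x$ costs at most $2^{p/2}\rho(x)^p$.
- In each $Q\in\mathcal G_m$, take the scalar multiples of $\mu|_Q$ and $\nu|_Q$ of mass $\mu(Q)\wedge\nu(Q)$, and couple them in any way. A unit of mass costs at most $2^{p/2}h_m^p$.

The function $\rho\wedge h_m$ equals $\rho$ in row $0$ and $h_m$ elsewhere. These moves therefore cost at most $2^{p/2}$ times the integral in (3). If $m=0$, row $0$ is all of $\Omega_R$ and we are done.

If $m\ge1$, let $\mu'$ and $\nu'$ be the unused parts of $\mu$ and $\nu$. They vanish in row $0$, and for $Q\in\mathcal G_m$,
$$
\mu'(Q)=(\mu(Q)-\nu(Q))_+,\qquad\nu'(Q)=(\nu(Q)-\mu(Q))_+.
$$
Thus $\mu'+\nu'$ has total mass $\Delta_m(\mu,\nu)$. For $j<m$, each square of $\mathcal G_j$ is a union of squares of $\mathcal G_m$, so $\Delta_j(\mu',\nu')=\Delta_j(\mu,\nu)$. The case $m-1$ of (3) now gives
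$$
2^{-p/2}\,\mathrm{OT}_p^p(\mu',\nu')\le h_{m-1}^p\Delta_m(\mu,\nu)+\sum_{j=1}^{m-1}h_{j-1}^p\Delta_j(\mu,\nu).
$$
Adding any plan between $\mu'$ and $\nu'$ to the moves above yields a plan between $\mu$ and $\nu$, and the costs add. This proves (3). ∎

**Haar Wavelet Estimator.** For $k\in\mathbb N_0$, let $A_k=\{x\in\Omega_R:h_{k+1}<\rho(x)\le h_k\}$, which is row $1$ of level $k+1$. Given $J,K\in\mathbb N_0$, the estimator of Häberle et al. (2024) is

$$
\hat f=\sum_{\phi\in\mathcal V_{k+1}}\Big(\int\phi\,\mathrm d\bar\mu_N\Big)\phi+\sum_{j=k+1}^{J+K}\sum_{\psi\in\mathcal W_j}\Big(\int\psi\,\mathrm d\bar\mu_N\Big)\psi\quad\text{on }A_k,\quad0\le k\le K,\tag{4}
$$

with $\hat f=0$ elsewhere. Put $\hat\mu_{\mathrm H}=\hat f\,\mathrm dx$. When $\mathbf E(P)$ has a density, the grid lines almost surely carry no sample mass, so the values assigned to Haar functions on those lines do not matter.

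**Theorem 4** (Risk of the Haar wavelet estimator). *Let $1\le p<\infty$, $0\le s<p$ and $P\in\mathcal P^s_{R,M}$. Suppose that $\mathbf E(P)$ has a Lebesgue density $f$ and that, for some $C>0$,*

$$
\|f\|_{L^\infty(A_k)}\le C^2MR^{-s}2^{ks},\qquad k\in\mathbb N_0.\tag{5}
$$

*Then, for all $N\ge1$ and $J,K\in\mathbb N_0$,*

$$
\mathbb E\big[\mathrm{OT}_p^p(\hat\mu_{\mathrm H},\mathbf E(P))\big]\le\frac{4^p\,MR^{p-s}}{1-2^{s-p}}\left(2^{-K(p-s)}+\frac{CR}{\sqrt N}\sum_{r=1}^{2^{K+1}-1}\frac1{r^p}\right).\tag{6}
$$

*In particular, for $N\ge2$, $K=\lceil\log_2N\rceil$ and any $J$,*

$$
\mathbb E\big[\mathrm{OT}_p^p(\hat\mu_{\mathrm H},\mathbf E(P))\big]\le c_{p,s}MR^{p-s}\left(\frac{CR\,a_p(N)}{\sqrt N}+\frac1{N^{p-s}}\right).\tag{7}
$$

*Here $a_1(N)=\log_2N$, $a_p(N)=1$ for $p>1$, and $c_{p,s}$ depends only on $p$ and $s$.*

**Remark 5** (Comparison with the original statement). Theorem 9 of Häberle et al. (2024) is the case $J=K$ of (7), with an additional term $R/N^p$ inside the parentheses. The hypotheses are the same. The condition $N\ge2$ is implicit there, because $J=\lceil\log_2N\rceil$ is required to be positive.

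The proof needs one fact about the estimator, which also shows that $\hat\mu_{\mathrm H}$ is nonnegative.

**Lemma 6** (Histogram identity). *Let $L=J+K+1$. On each square $Q$ of level $L$ contained in $\{\rho>h_{K+1}\}$, the function $\hat f$ equals $\bar\mu_N(Q)/h_L^2$. Consequently,*
$$
\hat\mu_{\mathrm H}(Q)=\bar\mu_N(Q)\qquad\text{for all }Q\in\mathcal G_j,\quad1\le j\le K+1.
$$

*Proof.* Fix $k\le K$, and let $V$ be the span of the indicators of the level-$L$ squares in $A_k$. By (H) and (4), $\hat f|_{A_k}=\sum_e(\int e\,\mathrm d\bar\mu_N)\,e$, where $e$ runs through an orthonormal basis of $V$. Hence $\hat f$ is constant on each of these squares. Moreover, $\int g\hat f\,\mathrm dx=\int g\,\mathrm d\bar\mu_N$ holds for every basis element $g$, and so for every $g\in V$. Taking $g=\chi_Q$ proves the first claim, since $A_0\cup\dots\cup A_K=\Omega_R\cap\{\rho>h_{K+1}\}$. Every square of $\mathcal G_j$ with $j\le K+1$ is a union of level-$L$ squares in this region, which gives the second claim. ∎

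We can now prove the theorem by stopping Lemma 3 at the level whose row $0$ is exactly the region discarded by the estimator.

*Proof of Theorem 4.* Put $\nu=\mathbf E(P)$ and $m=K+1$. Averaging (2) gives $\int\rho^s\,\mathrm d\nu\le2^{s/2}M$, and so $\nu\in\mathcal M^p$ because $\rho\le R$. We apply Lemma 3 to $\hat\mu_{\mathrm H}$ and $\nu$, and take expectations of its two terms.

**Step 1 (The integral).** The measure $\hat\mu_{\mathrm H}$ is concentrated on $\{\rho>h_m\}$. On this set $\rho\wedge h_m$ is constant, and by Lemma 6, $\hat\mu_{\mathrm H}$ has the same mass there as $\bar\mu_N$. Since $\bar\mu_N$ has mean $\nu$ and $(\rho\wedge h_m)^p\le h_m^{p-s}\rho^s$,

$$
\mathbb E\int(\rho\wedge h_m)^p\,\mathrm d(\hat\mu_{\mathrm H}+\nu)\le2\int(\rho\wedge h_m)^p\,\mathrm d\nu\le2^{1+s/2}Mh_m^{p-s}.\tag{8}
$$

**Step 2 (The sum).** On $A_k$ we have $\rho\le R2^{-k}$, so (5) implies $f\le C^2M\rho^{-s}$ almost everywhere. Let $Q$ lie in row $r\ge1$ of level $j\le m$. Since $\rho>rh_j$ on $Q$, this bound and (2) give
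$$
\mathbb E[\mu_1(Q)]=\nu(Q)\le\frac{C^2Mh_j^2}{(rh_j)^s},\qquad0\le\mu_1(Q)\le\frac{2^{s/2}M}{(rh_j)^s}\quad\text{almost surely}.
$$
The second moment of $\mu_1(Q)$ is at most the product of these two upper bounds. By Lemma 6, $\hat\mu_{\mathrm H}(Q)$ is the average of $N$ independent copies of $\mu_1(Q)$. Hence

$$
\mathbb E|\hat\mu_{\mathrm H}(Q)-\nu(Q)|\le\sqrt{\frac{\operatorname{Var}\mu_1(Q)}N}\le\frac{2^{s/4}CM}{\sqrt N}\,\frac{h_j}{(rh_j)^s}.\tag{9}
$$

Each row has $R/h_j$ squares and $h_{j-1}=2h_j$, so

$$
\begin{aligned}
\mathbb E\sum_{j=1}^mh_{j-1}^p\Delta_j(\hat\mu_{\mathrm H},\nu)
&\le\frac{2^{p+s/4}CMR}{\sqrt N}\sum_{j=1}^m\sum_{r=1}^{2^j-1}\frac{h_j^{p-s}}{r^s}\\
&\le\frac{2^{p+s/4}CMR}{\sqrt N}\cdot\frac{R^{p-s}}{1-2^{s-p}}\sum_{r=1}^{2^m-1}\frac1{r^p}.
\end{aligned}\tag{10}
$$

For the last inequality, fix $r$ and sum over $j$ first. Only levels with $h_j<R/r$ occur, so the geometric sum of the $h_j^{p-s}$ is at most $(R/r)^{p-s}/(1-2^{s-p})$.

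**Step 3 (Conclusion).** Insert (8) and (10) into (3). Both $2^{p/2+1+s/2}$ and $2^{3p/2+s/4}$ are at most $4^p$, and $h_m\le R2^{-K}$. This gives (6).

Now let $N\ge2$ and $K=\lceil\log_2N\rceil$, so that $2^{-K}\le1/N$. The sum in (6) is at most $p/(p-1)$ if $p>1$, and at most $K+1\le3\log_2N$ if $p=1$. This gives (7). ∎

## 4 Discussion

We have reproved the risk bound of Häberle et al. (2024) directly from the definitions. Two choices account for the shorter argument. First, transport is controlled by the masses of squares, and the Haar estimator reproduces the empirical masses exactly, so there is no reason to pass to wavelet coefficients and back. Second, omitting row $0$ at every level lets a single grid handle the diagonal, unequal total masses, and infinite mass together. Discretization and truncation then produce the single term (8), and the logarithm at $p=1$ appears as a harmonic sum.

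The parameter $J$ is absent from (6), so refining the histogram beyond level $K+1$ is unnecessary for this guarantee. The model also enters only through the bound on $\int\rho^s\,\mathrm d\mathbf E(P)$ and the variance bound in (9). The same proof therefore applies whenever these two estimates hold, even if total persistence is not bounded almost surely. The thresholded estimator of Häberle et al. (2024), which is the subject of a separate corollary there, does not preserve the masses of squares and is not treated here.
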